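# SHARP BOUNDS ON THE SEPARATING CAPACITY OF LINEAR THRESHOLD UNITS WITHOUT GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

Key Words: Linear Threshold Units, Separating Capacity, General Position, Hyperplane Arrangements, Tutte Polynomial

### ABSTRACT

When its patterns are in general position, a linear threshold unit separates, on the average, twice as many randomly labeled patterns as it can interpolate. This report determines how much of the factor two survives without general position.

For $n$ nonzero vectors, any $k$ or fewer of which are linearly independent, the fraction of dichotomies that are homogeneously linearly separable is at least the probability that a random subset of density $2^{-k/(k+1)}$ is linearly independent. No smaller density will do.

For patterns drawn independently from a distribution under which $k$ patterns are almost surely linearly independent, the ratio of expected separating capacity to expected interpolating capacity lies between $2^{k/(k+1)}$ and $2$. In particular it lies between $\sqrt2$ and $2$ for every distribution on the nonzero vectors. These constants are best possible. For each fixed $k$, we find exactly which pairs of capacities per weight can be attained as the dimension tends to infinity.

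## I INTRODUCTION AND SUMMARY

Let $X=(x_1,\dots,x_n)$ be a list of nonzero pattern vectors in $R^d$, with repetitions allowed. A dichotomy $y\in\{-1,1\}^n$ is *separable* if some weight vector $w$ satisfies

$$y_i\,(w\cdot x_i)>0,\qquad i=1,\dots,n. \tag{1}$$

Write $C(X)$ for the number of separable dichotomies.

For patterns in general position, $C(X)$ depends only on $n$ and $d$. Cover [1, 2] deduced that the expected number of randomly labeled patterns accepted before separability fails is $2d$. Among the problems left for later work in [1] is that of relaxing general position.

The number $2d$ cannot survive such a relaxation, since the patterns may crowd into small subspaces. There is, however, another way to read it. In general position, $d$ is the number of patterns received before the first linear dependence, so it is the number to which the unit can assign arbitrary real responses. Cover's result then says that the separating capacity is twice the interpolating capacity. This statement makes sense for every distribution of patterns, and we determine how far it remains true.

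Section II reviews earlier work and proves a lower bound on $C(X)$ for every list of nonzero vectors. All cases of equality are found. Section III applies the bound to nonlinear separating surfaces and to orientations of graphs.

Section IV treats patterns drawn independently from an arbitrary distribution on the nonzero vectors, with fair independent labels. If $N$ and $D$ are the lengths of the longest separable and the longest linearly independent initial segments, then

$$\sqrt2\,E(D)\le E(N)\le 2E(D). \tag{2}$$

Equality holds on the right only for distributions in general position within their own span. The constant $\sqrt2$ rises to $2^{k/(k+1)}$ when $k$ patterns are almost surely linearly independent.

Section V brings in the number of weights. Under the same hypothesis, with $k$ fixed and $d\to\infty$, the possible limits of $(E(D)/d,\ E(N)/d)$ are exactly the pairs $(\alpha,\beta)$ lying between the line $\beta=2\alpha$ and the curve

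$$\alpha=\int_0^1 e^{-as^{k+1}}ds,\qquad \beta=2\int_0^1 e^{-2as^{k+1}}ds,\qquad 0\le a\le\infty, \tag{3}$$

boundaries included. Cover's theorem is the corner $(1,2)$ of this region.

## II SEPARATION THEOREMS

A set $A\subseteq\{1,\dots,n\}$ will be called *independent* if the vectors $x_i$, $i\in A$, are linearly independent. Its *nullity* is

$$\nu(A)=|A|-\dim\operatorname{span}\{x_i:i\in A\}.$$

An exact formula for $C(X)$ was found by Winder [3]; see also Zaslavsky [4].

*Theorem 1 (Winder).* For every list $X$ of nonzero vectors,

$$C(X)=\sum_{A\subseteq\{1,\dots,n\}}(-1)^{\nu(A)}. \tag{4}$$

Because of cancellation, Eq. (4) does not readily give lower bounds. The customary bound is the number of subspaces spanned by subsets of $X$, used by Zuev [5] and by Baldi and Vershynin [6] to count threshold functions. More recently, Anthony [7] has related sign representation by polynomials to the recovery of Reed–Muller codes from random erasures, which is a question about independence of random subsets. Häberle and Bölcskei [8] adapt the notion of general position to low-dimensional data.

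Let $Q(p)$ be the probability that a random set, containing each index independently with probability $p$, is independent. One comparison follows easily from [4]:

$$2Q(\tfrac12)-1\le 2^{-n}C(X)\le Q(\tfrac12). \tag{5}$$

To see the left side, translate the hyperplanes to $w\cdot x_i=b_i$ with $b$ generic. The number of regions is then the number of independent sets. A dichotomy realized for both $b$ and $-b$ is separable, as one sees by adding the two weight vectors. This lower bound says nothing once $Q(\frac12)\le\frac12$. The bound below is always positive, and it is attained by lists with arbitrarily small probability of separation.

*Definition.* A *circuit* is a minimal dependent set of indices. Let $g_i\ge2$ be the size of the smallest circuit containing $i$, with $g_i=\infty$ if there is none. The list $X$ is in *$k$-general position* if every set of at most $k$ indices is independent, that is, if $g_i\ge k+1$ for all $i$.

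Every list of nonzero vectors is in 1-general position. The hypothesis of [1] is $d$-general position.

*Theorem 2.* Let $X$ be any list of $n$ nonzero vectors. Form a random set $A$ by including each $i$ independently with probability $2^{-1+1/g_i}$. Then

$$2^{-n}C(X)\ \ge\ \Pr\{A\text{ is independent}\}. \tag{6}$$

Equality holds if and only if the circuits of $X$ are pairwise disjoint.

*Theorem 2′.* If $X$ is in $k$-general position, $k\ge1$, then

$$Q\big(2^{-k/(k+1)}\big)\ \le\ 2^{-n}C(X)\ \le\ Q(\tfrac12). \tag{7}$$

For each $k$, the density on the left cannot be lowered, and the density on the right cannot be raised.

The proof uses the expansion of the Tutte polynomial by external activities (see Crapo [9]), averaged over a random ordering. Random orderings were used for such estimates by Kahale and Schulman [10], and were combined with Harris's inequality by Beke, Csáji, Csikvári, and Pituk [11]. What is added here is a differential inequality, which compares two different evaluations of the polynomial along a curve joining them.

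Harris's inequality [12] will be used in the following form. If $F$ and $H$ are bounded functions of independent real random variables, with $F$ nonincreasing and $H$ nondecreasing in each variable, then $E(FH)\le E(F)E(H)$.

For $\mathbf p=(p_1,\dots,p_n)$, let $A$ contain each $i$ independently with probability $p_i$. Define the polynomial

$$G(\mathbf p,\theta)=E\big[(1-\theta)^{\nu(A)}\big], \tag{8}$$

where $0^0=1$. Then $G(\mathbf p,1)$ is the probability that $A$ is independent. By Theorem 1,

$$G\big((\tfrac12,\dots,\tfrac12),2\big)=2^{-n}C(X). \tag{9}$$

*Lemma 1.* Suppose $\theta\ge1$ and $0\le p_i\le1/\theta$ for all $i$. Then $\partial G/\partial\theta\le0$, every $\partial G/\partial p_i\le0$, and

$$\theta\,\frac{\partial G}{\partial\theta}\ \ge\ \sum_{i=1}^n\frac{p_i}{g_i}\,\frac{\partial G}{\partial p_i}. \tag{10}$$

*Proof:*

For an independent set $I$, let $S(I)$ be the set of indices $e\notin I$ for which $x_e$ lies in the span of the vectors indexed by $I$. For $e\in S(I)$, let $I_e\subseteq I$ be the support of the unique expansion of $x_e$ in those vectors. Then $I_e\cup\{e\}$ is a circuit, so $|I_e|+1\ge g_e$.

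Assign to the indices independent times $t_i$, uniform on $[0,1]$. Call $e$ *late for $I$* if $e\in S(I)$ and $t_e>t_i$ for all $i\in I_e$.

Scan a set $A$ in order of time, keeping an index when its vector is not spanned by those already kept. The set kept is $I$ if and only if $I\subseteq A$ and every member of $A\setminus I$ is late for $I$. In that case $\nu(A)=|A\setminus I|$. Grouping the sets $A$ in Eq. (8) according to $I$ gives, for every choice of distinct times,

$$G=\sum_{I\text{ independent}}p^I\prod_{f\notin I}u_f(I),\qquad
u_f(I)=\begin{cases}1-\theta p_f,& f\text{ late for }I,\\ 1-p_f,&\text{otherwise,}\end{cases} \tag{11}$$

where $p^I=\prod_{i\in I}p_i$.

Put $U_{I,e}=\prod_{f\notin I\cup\{e\}}u_f(I)$, which is nonnegative by hypothesis. Differentiate Eq. (11) and average over the times:

$$\frac{\partial G}{\partial\theta}=-\sum_e p_e\sum_{I:\,e\in S(I)}p^I\,E\big[\mathbf 1\{e\text{ late for }I\}\,U_{I,e}\big]. \tag{12}$$

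Next, adjoining $e$ to $A\setminus\{e\}$ raises the nullity by one if $x_e$ is spanned by the vectors of that set. Otherwise it leaves the nullity unchanged. Apply the same grouping to $A\setminus\{e\}$, and average over the times, to obtain

$$\frac{\partial G}{\partial p_e}=-\theta\sum_{I:\,e\in S(I)}p^I\,E[U_{I,e}]. \tag{13}$$

Equations (12) and (13) give the asserted signs. They also reduce Eq. (10) to the inequality

$$E\big[\mathbf 1\{e\text{ late for }I\}\,U_{I,e}\big]\le\frac1{g_e}E[U_{I,e}],\qquad e\in S(I). \tag{14}$$

Condition on the times of the members of $I$. The indices $f\notin I$ are then late independently, with probabilities

$$\pi_f=1-\max_{i\in I_f}t_i\quad\text{if }f\in S(I),\qquad \pi_f=0\quad\text{otherwise.}$$

The conditional mean of $U_{I,e}$ is

$$\bar U=\prod_{f\notin I\cup\{e\}}\big(1-p_f-(\theta-1)p_f\pi_f\big), \tag{15}$$

and the left side of Eq. (14) is $E(\pi_e\bar U)$.

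Every factor in Eq. (15) is nonnegative and nondecreasing in each $t_i$, $i\in I$, whereas $\pi_e$ is nonincreasing. By Harris's inequality,

$$E(\pi_e\bar U)\le E(\pi_e)E(\bar U)=\frac{E[U_{I,e}]}{|I_e|+1}. \tag{16}$$

This proves Eq. (14). ∎

*Proof of Theorem 2:*

For $1\le\theta\le2$, set

$$p_i(\theta)=\tfrac12\,(2/\theta)^{1/g_i}. \tag{17}$$

Then $\theta p_i=(\theta/2)^{1-1/g_i}\le1$ and $dp_i/d\theta=-p_i/(g_i\theta)$. By Lemma 1, $G(\mathbf p(\theta),\theta)$ is nondecreasing in $\theta$. Its values at $\theta=2$ and $\theta=1$ are the left and right sides of Eq. (6).

If the circuits are pairwise disjoint, $\nu(A)$ is the number of circuits contained in $A$. Both sides of Eq. (6) are then equal to $\prod_K(1-2^{1-|K|})$, the product being over the circuits $K$.

Suppose instead that two distinct circuits meet, and let $I$ be a maximal independent set. The expansions of the vectors $x_e$, $e\notin I$, give a basis for the linear relations among the patterns. If their supports $I_e\cup\{e\}$ were pairwise disjoint, these supports would be the only circuits. Hence there are distinct $e,f\in S(I)$ and an index $j\in I_e\cap I_f$.

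Along the curve (17), for $1<\theta<2$, all factors in Eq. (15) are positive. Thus $E(\pi_e\mid t_j)$ is strictly decreasing in $t_j$, and $E(\bar U\mid t_j)$ is strictly increasing. Applying Harris's inequality to the other times, we find

$$E(\pi_e\bar U)\le E\big[E(\pi_e\mid t_j)\,E(\bar U\mid t_j)\big]<E(\pi_e)E(\bar U).$$

So Eq. (10) is strict on the interior of the curve, and Eq. (6) is strict. ∎

*Proof of Theorem 2′:*

We have $2^{-1+1/g_i}\le2^{-k/(k+1)}$, and increasing the inclusion probabilities can only decrease the probability of independence. This gives the lower bound. The upper bound holds because $G((\frac12,\dots,\frac12),\theta)$ is nonincreasing for $1\le\theta\le2$.

For a single circuit of size $k+1$, we have $2^{-n}C(X)=1-2^{-k}$ and $Q(p)=1-p^{k+1}$. So the left density cannot be lowered.

Given $p>\frac12$, take patterns in general position with $d\to\infty$ and $n/d\to c$, where $1/p<c<2$. Then $Q(p)\to0$, while $2^{-n}C(X)\to1$ by [1]. So the right density cannot be raised. ∎

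## III NONLINEAR SURFACES AND GRAPHS

As in [1], a family of surfaces $\{x:w\cdot\varphi(x)=0\}$ is handled by applying the preceding theorems to the measurement vectors $\varphi(x_i)$. Full general position of these vectors is a strong requirement. For the usual families, $k$-general position with a useful $k$ follows merely from the patterns being distinct.

**Table I**

DENSITIES $p$ FOR WHICH THE FRACTION OF SEPARABLE DICHOTOMIES IS AT LEAST $Q(p)$

| Surface | Assumption on patterns | $k$ | $p$ |
|---|---|---|---|
| Hyperplane through the origin | Nonzero | $1$ | $2^{-1/2}\approx0.707$ |
| Hyperplane | Distinct | $2$ | $2^{-2/3}\approx0.630$ |
| Hypersphere, $\varphi(x)=(1,x,\lVert x\rVert^2)$ | Distinct | $3$ | $2^{-3/4}\approx0.595$ |
| Polynomial of degree at most $r$ | Distinct | $r+1$ | $2^{-1+1/(r+2)}$ |
| Polynomial of degree at most $r$ | Distinct points of $\{0,1\}^m$, $m>r$ | $2^{r+1}-1$ | $2^{-1+2^{-r-1}}$ |

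For the second and fourth rows, note that among at most $r+1$ distinct points, any one can be singled out by a product of at most $r$ affine functions vanishing at the others. The third row holds because a line meets a paraboloid in at most two points.

For the last row, a real dependence among integer vectors gives an integer dependence with coprime coefficients. Reduced modulo 2, this is a nonzero word in the dual of the Reed–Muller code of order $r$. Such a word has weight at least $2^{r+1}$ [13].

Two further applications come from the correspondence of Greene and Zaslavsky [14]. The edges of a loopless graph can be represented by vectors so that the separable dichotomies are the acyclic orientations and the independent sets are the forests. The edges of a connected bridgeless graph also have a dual representation. In it the separable dichotomies are the strongly connected orientations, and the independent sets are the sets of edges whose removal leaves the graph connected. Theorem 2′ therefore gives the following.

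*Proposition 1.* Orient the edges of a finite graph independently and fairly, and let $g\ge2$.

(1) If every cycle has at least $g$ edges, the probability that the orientation is acyclic is at least the probability of obtaining a forest when each edge is retained independently with probability $2^{-1+1/g}$.

(2) If the graph is $g$-edge-connected, the probability that the orientation is strongly connected is at least the probability that the graph stays connected when each edge fails independently with probability $2^{-1+1/g}$.

## IV RANDOM PATTERNS, TWO CAPACITIES

Let $x_1,x_2,\dots$ be drawn independently from a Borel probability measure $\mu$ on $R^d\setminus\{0\}$, and give them independent fair labels. Let $N$ be the largest $n$ for which the first $n$ labeled patterns are separable. Let $D$ be the largest $n$ for which the first $n$ patterns are linearly independent.

*Definition.* The *separating capacity* of $\mu$ is $E(N)$, and its *interpolating capacity* is $E(D)$. The measure $\mu$ is in *$k$-general position* if $D\ge k$ almost surely.

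Every $\mu$ is in 1-general position. From here on, $k\ge1$ and $g=k+1$.

*Theorem 3.* If $\mu$ is in $k$-general position, then

$$2^{k/(k+1)}\,E(D)\ \le\ E(N)\ \le\ 2E(D). \tag{18}$$

Let $V$ be the smallest subspace of $\mu$-measure one. Equality holds on the right if and only if every proper subspace of $V$ has measure zero.

Section V will show that the constant on the left is best possible.

To prove the theorem, let the patterns arrive at the times of a Poisson process of unit rate. Let $M(u)$ be the number of arrivals by time $u$, let $V_u$ be their span, and define

$$\Phi(\theta,u)=E\big[(1-\theta)^{M(u)-\dim V_u}\big],\qquad \Lambda(u)=\int_0^u\mu(V_s)\,ds. \tag{19}$$

Expansion according to the value of $M(u)$ shows that $\Phi$ is analytic in both variables.

Clearly $\Phi(1,u)=\Pr\{D\ge M(u)\}$. Retaining each of $M(2u)$ patterns with probability $\frac12$ leaves a sample of Poisson size with mean $u$. Hence Eq. (9) gives $\Phi(2,u)=\Pr\{N\ge M(2u)\}$. Since $\int_0^\infty\Pr\{M(u)=j\}\,du=1$ for every $j\ge0$,

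$$E(D)+1=\int_0^\infty\Phi(1,u)\,du,\qquad E(N)+1=2\int_0^\infty\Phi(2,u)\,du. \tag{20}$$

*Lemma 2.* Let $\mu$ be in $k$-general position. For $1\le\theta\le2$ and $u\ge0$,

$$\Phi(\theta,u)=E\big[e^{-\theta\Lambda(u)}\big], \tag{21}$$

$$\theta\,\frac{\partial\Phi}{\partial\theta}\ \ge\ \Phi\log\Phi, \tag{22}$$

$$\theta\,\frac{\partial\Phi}{\partial\theta}\ \ge\ \frac ug\,\frac{\partial\Phi}{\partial u}. \tag{23}$$

*Proof:*

The exponent in Eq. (19) counts the arrivals that lie in the span of their predecessors. While the current span is $U$, the arrivals inside and outside $U$ form independent Poisson processes, of rates $\mu(U)$ and $1-\mu(U)$. Only the second process determines when and how the span changes. After a change the arrival process starts afresh, and there are at most $d$ changes.

Thus, given the path $(V_s)$, the exponent is a Poisson variable of mean $\Lambda(u)$. Its generating function gives Eq. (21).

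Put $Y=e^{-\theta\Lambda(u)}$. Then $\theta\,\partial\Phi/\partial\theta=E(Y\log Y)$, and Eq. (22) is Jensen's inequality.

Finally, form the polynomial $G$ of Eq. (8) from the first $M(2u)$ patterns. Almost surely every $g_i$ is at least $g$. Since $\partial G/\partial p_i\le0$, Lemma 1 gives

$$\theta\,\frac{\partial G}{\partial\theta}\ge\frac1{2g}\sum_i\frac{\partial G}{\partial p_i}\qquad\text{at }\mathbf p=(\tfrac12,\dots,\tfrac12).$$

Also $E\,G((p,\dots,p),\theta)=\Phi(\theta,2pu)$. The derivatives of $G((p,\dots,p),\theta)$ in $p$ and $\theta$ are bounded in absolute value by $2M(2u)$, so we may differentiate under the expectation. This yields Eq. (23). ∎

*Proof of Theorem 3:*

By Eq. (23), $\Phi(\theta,(2/\theta)^{1/g}u)$ is nondecreasing for $1\le\theta\le2$. Therefore

$$\Phi(2,u)\ge\Phi(1,2^{1/g}u). \tag{24}$$

Integration gives $E(N)+1\ge2^{1-1/g}(E(D)+1)$, which implies the left side of Eq. (18).

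Almost surely $V_u=V$ for all large $u$, so $\Lambda$ increases from $0$ to $\infty$. Its slope is at most one. By Eqs. (20) and (21),

$$2E(D)-E(N)+1=2E\int_0^\infty\big(e^{-\Lambda}-e^{-2\Lambda}\big)\,du\ \ge\ 2E\int_0^\infty\big(e^{-\Lambda}-e^{-2\Lambda}\big)\Lambda'\,du=1. \tag{25}$$

This is the right side of Eq. (18).

If every proper subspace of $V$ has measure zero, then $\Lambda'=1$ wherever $\Lambda>0$, and equality holds. Otherwise choose a subspace $U\subseteq V$ of least dimension among those of positive measure. Then $0<\mu(U)<1$. With positive probability the first $\dim U$ patterns span $U$. On that event $\Lambda'=\mu(U)$ throughout an interval, so Eq. (25) is strict. ∎

The factor two is recovered asymptotically whenever $D/d$ is concentrated at a positive value. Indeed, Eq. (21) gives

$$\Phi(1,u)^2\le\Phi(2,u)\le\Phi(1,u).$$

Taking $u=sd$, we see that if $D/d\to\alpha$ in probability along a sequence of distributions with $d\to\infty$, then $N/d\to2\alpha$ in probability. This consequence can also be drawn from Eq. (5).

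For example, let each pattern have three nonzero coordinates, in uniformly random positions and with independent Gaussian values. Almost surely a set of patterns is independent exactly when their supports have distinct representatives [15]. Such representatives cease to exist at $(c_3+o(1))d$ patterns with high probability, where $c_3\approx0.918$ [16, 17]. The unit therefore separates about $1.836$ such patterns per weight.

## V CAPACITY PER WEIGHT

Theorem 3 makes no use of the restriction $D\le d$. When $E(D)$ is close to $d$, this restriction forces $D$ to be concentrated, and the ratio of the capacities must approach two. We now find the exact form of this effect.

*Definition.* For $a\ge0$, let

$$W(a)=\int_0^1e^{-as^g}\,ds. \tag{26}$$

This function decreases strictly from $1$ toward $0$. Define $B_k$ on $[0,1]$ by

$$B_k(W(a))=2W(2a),\qquad B_k(0)=0. \tag{27}$$

The function $B_k$ is continuous and increasing. Its slope is $4W'(2a)/W'(a)$, which is at most $4$. For instance, $B_1(0.5)\approx0.72$, $B_1(0.9)\approx1.63$, and $B_k(1)=2$.

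*Theorem 4.* Let $\mu$ be in $k$-general position in $R^d$, and put $\alpha=E(D)/d$. Then

$$B_k(\alpha)-\frac4{\sqrt d}\ \le\ \frac{E(N)}d\ \le\ 2\alpha. \tag{28}$$

*Proof:*

Only the lower bound remains to be proved. We shall average Eqs. (22) and (23), with a weight that depends on $u$.

Put $L=d+1$ and

$$T(\theta)=\int_0^1\Phi(\theta,Ls)\,ds,\qquad1\le\theta\le2.$$

For $u>0$,

$$0<\Phi(\theta,u)\le\Phi(1,u)\le\Pr\{M(u)\le d\}<1. \tag{29}$$

Thus $W(a(\theta))=T(\theta)$ defines a differentiable function $a(\theta)>0$. We claim that

$$\theta\,a'(\theta)\le a(\theta). \tag{30}$$

Fix $\theta$, and write

$$a=a(\theta),\qquad f(s)=\Phi(\theta,Ls),\qquad h(s)=e^{-as^g}.$$

The functions $f$ and $h$ have the same integral over $[0,1]$. Define the weight

$$v(s)=\gamma\int_0^1t^g\,e^{as^g(1-t^g)}\,dt, \tag{31}$$

where $\gamma>0$ is chosen so that $v(1)=1$. Since $v$ is increasing, $0<v\le1$ on $[0,1]$. A change of variable gives

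$$s^{g+1}e^{-as^g}v(s)=\gamma\int_0^sr^ge^{-ar^g}\,dr.$$

Differentiating, we obtain

$$s\,v'(s)+(g+1-gas^g)\,v(s)=\gamma. \tag{32}$$

At $u=Ls$, multiply Eq. (22) by $v(s)$ and Eq. (23) by $1-v(s)$. Add and integrate. The result is $\theta T'(\theta)\ge J(f)$, where

$$J(f)=\int_0^1\Big[v\,f\log f+(1-v)\frac{sf'}g\Big]ds
=\int_0^1\Big[v\,f\log f-\frac{1-v-sv'}g\,f\Big]ds. \tag{33}$$

The integration by parts has no boundary terms, because $s(1-v(s))$ vanishes at both ends.

The last integrand is convex in the value of $f$. By Eq. (32), its derivative with respect to that value, taken at $h(s)$, is

$$v\,(1-as^g)-\frac{1-v-sv'}g=\frac{\gamma-1}g.$$

This does not depend on $s$. Consequently

$$J(f)\ge J(h)+\frac{\gamma-1}g\int_0^1(f-h)\,ds=J(h).$$

Both $h\log h$ and $sh'/g$ are equal to $-as^gh$. The first form of Eq. (33) therefore gives $J(h)=aW'(a)$. We have shown that

$$\theta\,W'(a)\,a'(\theta)=\theta T'(\theta)\ge aW'(a).$$

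Since $W'(a)<0$, this proves Eq. (30).

It follows that $a(\theta)/\theta$ is nonincreasing. Thus $a(2)\le2a(1)$, and

$$2T(2)\ge2W(2a(1))=B_k(T(1)). \tag{34}$$

It remains to account for times beyond $L$. Let $\Gamma$ be the time of arrival number $d+1$, which has mean and variance $L$. Then

$$\int_L^\infty\Pr\{M(u)\le d\}\,du=E(\Gamma-L)_+=\tfrac12E|\Gamma-L|\le\tfrac12\sqrt L. \tag{35}$$

By Eqs. (20), (29), and (35), together with $E(D)\le d$,

$$T(1)\ge\frac{E(D)+1}{L}-\frac1{2\sqrt L}\ge\alpha-\frac1{2\sqrt L}.$$

Now use Eq. (34) and the bound on the slope of $B_k$:

$$E(N)+1\ge2L\,T(2)\ge L\,B_k(\alpha)-2\sqrt L.$$

Since $2\sqrt{d+1}+1\le4\sqrt d$, Eq. (28) follows. ∎

The next theorem shows that, in the limit, there is no further restriction on the two capacities.

*Theorem 5.* Fix $k\ge1$. Let $0\le\alpha\le1$ and $B_k(\alpha)\le\beta\le2\alpha$. For all large $d$ there are measures $\mu_d$ in $k$-general position in $R^d$ such that

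$$E(D)/d\to\alpha,\qquad E(N)/d\to\beta\qquad(d\to\infty). \tag{36}$$

*Proof:*

If $\alpha=0$, take a standard Gaussian measure on a subspace of dimension $k$.

Suppose $\alpha>0$. As $a$ runs from $0$ to $W^{-1}(\alpha)$, the continuous function $2\alpha W(2a)/W(a)$ runs from $2\alpha$ to $B_k(\alpha)$. Choose $a$ in this range at which it equals $\beta$, and put $\rho=\alpha/W(a)\le1$. Then

$$\alpha=\rho W(a),\qquad\beta=2\rho W(2a). \tag{37}$$

Choose mutually orthogonal subspaces of $R^d$ as follows. There are $m=\lfloor\sqrt d\rfloor$ small ones, each of dimension $k$, and one large one, of dimension $\lfloor\rho(d-km)\rfloor$. A pattern is assigned to each small subspace with probability

$$\varepsilon=\frac1{\rho d}\Big(\frac{g!\,a}m\Big)^{1/g}, \tag{38}$$

and to the large subspace with the remaining probability $1-m\varepsilon$, which tends to one. Within its subspace the pattern is standard Gaussian. For large $d$, this measure is in $k$-general position.

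Fix $s>0$ and $\theta\in\{1,2\}$. At time $sd$, the numbers of patterns in the subspaces are independent Poisson variables. The nullity is the sum of the excesses of these numbers over the corresponding dimensions. Hence $\Phi(\theta,sd)$ is a product, with one factor for each subspace.

For a small subspace the Poisson mean is $\lambda=sd\varepsilon\to0$, and the factor is

$$1-\frac{\theta\lambda^g}{g!}+O(\lambda^{g+1}).$$

By Eq. (38), the product of these $m$ factors tends to $\exp(-\theta a(s/\rho)^g)$.

If $s<\rho$, the large subspace has no excess with probability tending to one, so its factor tends to one. If $s>\rho$, it has an excess with probability tending to one, so $0\le\Phi(\theta,sd)\le\Phi(1,sd)\to0$. Therefore

$$\Phi(\theta,sd)\to\begin{cases}e^{-\theta a(s/\rho)^g},&s<\rho,\\0,&s>\rho.\end{cases} \tag{39}$$

Equations (29) and (35) justify passing to the limit in Eq. (20). The limits of $E(D)/d$ and $E(N)/d$ are $\rho W(a)$ and $2\rho W(2a)$, as required by Eq. (37). ∎

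These measures can also be made to span $R^d$. Mixing in a standard Gaussian on $R^d$ with probability $d^{-2}$ preserves $k$-general position and changes $\Phi(\theta,sd)$ by at most $2s/d$. The limits are unaffected.

Finally, $a^{1/g}W(a)$ tends to a finite positive constant as $a\to\infty$. Hence

$$\lim_{\alpha\to0}\frac{B_k(\alpha)}\alpha=2^{k/(k+1)}. \tag{40}$$

Together with Theorem 5, this proves that the lower constant in Theorem 3 is best possible for every $k$. In particular, the constant $\sqrt2$ in Eq. (2) cannot be increased, even for families whose capacities grow in proportion to the number of weights.
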